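\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Simpler Proof of Global Convergence for Accelerated Multilinear
Sparse Logistic Regression with $\ell_0$-constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilinear logistic regression classifies tensor data with one weight
vector per mode, and $\ell_0$-constraints make these vectors sparse. Yang
and Min solve the resulting nonconvex problem by APALM$^+$, a block
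proximal method with adaptive momentum. Their main theorem states that,
under the Kurdyka--\L{}ojasiewicz (K\L{}) property, the whole sequence of
iterates converges to a critical point. We give a simpler proof, in which a
single inequality describes the block updates. It shows that a sweep over
the blocks travels at most a constant times the distance to the sublevel
set it reaches. The K\L{} property bounds that distance by a difference
that telescopes. The convergence proof needs no subgradient at any iterate,
no uniformization over the set of cluster points, and no concavity of the
desingularizing function. It covers general lower semicontinuous block
penalties and shows that the limit is critical in the stronger Fr\'echet
sense. We also prove the finite, linear and sublinear convergence rates.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ultilinear} logistic regression takes matrices or tensors
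as its inputs and fits a separate weight vector to each mode \cite{wang}.
Yang and Min \cite{ym} bound the number of nonzero entries of each vector,
which gives the $\ell_0$-MLSR model. Their solver, APALM$^+$, combines
proximal alternating linearized minimization (PALM) \cite{bst} with an
extrapolation that is kept only when it does not increase the objective, as
in \cite{li}. Their main result is that the iterates converge to a critical
point \cite[Theorems 4 and 5]{ym}. They supplement it with convergence
rates \cite[Theorem 6]{ym}.

However, the usual proof of such a result has many parts. In the scheme
developed in \cite{ab,abs,bst}, one first establishes three facts about the
algorithm: sufficient decrease, a bound on a subgradient at each iterate,
and continuity of the objective along convergent subsequences. The
Kurdyka--\L{}ojasiewicz (K\L{}) inequality is then applied at the iterates.
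The subgradient there is controlled by the previous step, whereas the
decrease controls the next one. Concavity of the desingularizing function
and the arithmetic--geometric mean inequality are used to link the two
steps. This is the plan of \cite{ym}, and the related methods of
\cite{ym2,yang} are analyzed in the same framework. The most economical
version we know is due to Lewis and Tian \cite{lt}. It replaces
subgradients by metric slopes and keeps these ingredients.

A more direct route is known for the exact proximal point method. Bolte,
Daniilidis, Ley and Mazet \cite[Corollary 4 and Section 3.4]{bdlm},
building on \cite{ac}, interpret the K\L{} inequality as a bound on the
distance between sublevel sets. An exact proximal step is a projection onto
a sublevel set, so its length is bounded at once. A sweep of APALM$^+$ is
not such a projection: it linearizes the loss, and does so at a different
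point for each block.

Our observation is that a sweep is still a projection \emph{up to a
constant factor}, and that this is enough. The contributions are as
follows.

(1) We prove one inequality that compares the output of a sweep with an
arbitrary point (Lemma~\ref{lem:sweep}). It does the work of all three
facts above.

(2) We deduce the main theorem of \cite{ym} (Theorem~\ref{thm:main}). Apart
from elementary analysis and the definitions, the proof uses only the
descent lemma. In particular, the estimate on sublevel sets is proved here,
by minimizing one function over one ball (Lemma~\ref{lem:ball}).

(3) We give a short proof of the rates (Theorem~\ref{thm:rate}), for which
\cite{ym} refers to \cite{li}.

\section{Symbol definitions and preliminaries}
We work in $\R^d=\R^{d_1}\times\dots\times\R^{d_P}$ with the Euclidean
norm. Table~\ref{tab:notation} lists the recurring symbols.

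\begin{table}[!ht]
\renewcommand\arraystretch{1.3}
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{|l|l|}\hline
Notation & Definition\\ \hline
$x_i$, $\nabla_i$ & block $i$ of $x$, gradient in block $i$\\
$z^k$ & the $k$-th iterate\\
$c^k$ & the starting point of the $k$-th sweep\\
$m_k$ & $\|c^k-z^k\|$, the length of the momentum move\\
$e_k$ & $\|z^{k+1}-c^k\|$, the length of the sweep\\
$r_k$ & $J(z^k)-\lim_j J(z^j)$\\
$B(c,R)$ & the closed ball with center $c$ and radius $R$\\ \hline
\end{tabular}
\end{table}

\subsection{Notation and preliminaries for nonconvex analysis}
Let $J:\R^d\to(-\infty,\infty]$ be lower semicontinuous and proper, that
is, $\dom J=\{J<\infty\}$ is nonempty. It is \emph{coercive} if its
sublevel sets are bounded. In that case they are compact and $J$ is bounded
below.

\begin{definition}
For $a\in\dom J$, the Fr\'echet subdifferential $\hat\partial J(a)$
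consists of the vectors $v$ such that
\[
J(x)\ge J(a)+\langle v,x-a\rangle+o(\|x-a\|)\quad(x\to a).
\]
The limiting subdifferential $\partial J(a)\supseteq\hat\partial J(a)$
consists of the limits of vectors $v^j\in\hat\partial J(a^j)$ with
$a^j\to a$ and $J(a^j)\to J(a)$. The point $a$ is \emph{critical} if
$0\in\partial J(a)$.
\end{definition}

The first proposition below is immediate from this definition. The second
is the descent lemma, obtained by integrating the gradient along a segment.

\begin{proposition}\label{prop:fermat}
If $h$ is differentiable at $a$, $J\ge h$ near $a$, and $J(a)=h(a)$, then
$\nabla h(a)\in\hat\partial J(a)$.
\end{proposition}

\begin{proposition}\label{prop:descent}
If $\nabla h$ is $L$-Lipschitz, then
\[
h(x)\le h(a)+\langle\nabla h(a),x-a\rangle+\tfrac L2\|x-a\|^2 .
\]
\end{proposition}

\begin{definition}\label{def:kl}
$J$ has the K\L{} property at $\bar z$ if there are a neighborhood $U$ of
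$\bar z$, a number $\eta>0$, and a continuous function $\phi$ on
$[0,\eta)$, with $\phi(0)=0$ and a continuous positive derivative on
$(0,\eta)$, such that
\begin{equation}\label{eq:kl}
\phi'\big(J(x)-J(\bar z)\big)\,\|v\|\ge1
\end{equation}
whenever $x\in U$, $0<J(x)-J(\bar z)<\eta$ and $v\in\partial J(x)$.
\end{definition}

The definition in \cite{ym} also asks that the desingularizing function
$\phi$ be concave, which we do not need. After decreasing $\eta$ and
continuing $\phi$ along its tangent line at the new $\eta$, we regard
$\phi$ as an increasing homeomorphism of $[0,\infty]$.

\begin{assumption}\label{ass}
$J(x)=H(x)+\sum_{i=1}^PF_i(x_i)$, where:

(i) $H:\R^d\to\R$ is differentiable and $\nabla H$ is Lipschitz on bounded
sets;

(ii) each $F_i:\R^{d_i}\to(-\infty,\infty]$ is proper and lower
semicontinuous;

(iii) $J$ is coercive and has the K\L{} property at its critical points.
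\end{assumption}

This is \cite[Assumption 1]{ym}, with all constraints carried by the $F_i$
and with weaker Lipschitz and K\L{} requirements. The weaker form of (i) is
useful because the gradient of a multilinear loss need not be globally
Lipschitz.

\section{The APALM$^+$ framework}
We recall the model and the algorithm of \cite{ym}. The analysis in
Section~\ref{sec:conv} applies to every $J$ satisfying
Assumption~\ref{ass}.

\subsection{Problem Statement}
The data are tensors $\mathcal X_1,\dots,\mathcal X_n$ of order $p$ from two
nonempty classes. We code the labels as $\xi_j\in\{-1,1\}$, as the loss
below requires. Put $P=p+1$, $x=(w_1,\dots,w_p,b)$, and
\begin{align*}
f_j(x)&=\mathcal X_j\times_1w_1\cdots\times_pw_p+b,\\
H(x)&=\sum_{j=1}^n\log\big(1+e^{-\xi_jf_j(x)}\big)
      +\sum_{i=1}^p\frac{\lambda_i}2\|w_i\|^2,
\end{align*}
where $\times_i$ is the mode-$i$ product and $\lambda_i>0$. For $i\le p$,
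let $F_i$ be $0$ on $\{\|w_i\|_0\le s_i\}$ and $\infty$ elsewhere, and let
$F_P=0$. The $\ell_0$-MLSR problem is to minimize $J=H+\sum_iF_i$.

\begin{proposition}\label{prop:model}
The $\ell_0$-MLSR objective satisfies Assumption~\ref{ass}, with
desingularizing functions of the form $\phi(s)=\frac C\theta s^\theta$.
\end{proposition}
\begin{proof}
$H$ is real analytic and the constraint sets are closed, which gives (i)
and (ii). On a sublevel set the quadratic terms bound the $w_i$, and then
one sample from each class bounds $b$ on both sides. So $J$ is coercive.

The classical \L{}ojasiewicz inequality \cite{loj} states that, for a real
analytic $h$ and a point $\bar z$, there are $C>0$ and
$\theta\in(0,\frac12]$ with
$|h(x)-h(\bar z)|^{1-\theta}\le C\|\nabla h(x)\|$ near $\bar z$. Near any
of its points $\bar z$, the set $\dom J$ is a finite union of coordinate
subspaces $W$ containing $\bar z$. Choose $C$ and $\theta$ that serve all
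the restrictions $H|_W$. If $x\in W$ and $v\in\hat\partial J(x)$, then the
projection of $v$ onto $W$ is $\nabla(H|_W)(x)$. Hence
$|J(x)-J(\bar z)|^{1-\theta}\le C\|v\|$ for $x$ near $\bar z$. Taking
limits extends this to $v\in\partial J(x)$.
\end{proof}

\subsection{The APALM$^+$ Algorithm}
Each iteration of Algorithm~\ref{alg} selects a point $c^k$ and sweeps once
over the blocks. Block $i$ is updated at the point
\[
u^{k,i}=(z_1^{k+1},\dots,z_{i-1}^{k+1},c_i^k,\dots,c_P^k)
\]
by means of the quadratic
\[
Q_i^k(x_i)=\langle\nabla_iH(u^{k,i}),x_i-c_i^k\rangle
+\frac{\tau_i^k}2\|x_i-c_i^k\|^2 .
\]

\begin{algorithm}[!h]
\caption{APALM$^+$ \cite{ym}}\label{alg}
\KwIn{$z^0=z^1\in\dom J$, $t>1$, $0\le\beta_1\le\beta_{\max}<1$}
\For{$k=1,2,\dots$}{
 $y^k=z^k+\beta_k(z^k-z^{k-1})$\;
 \eIf{$J(y^k)\le J(z^k)$}
  {$c^k=y^k$, \ $\beta_{k+1}=\min(\beta_{\max},t\beta_k)$\;}
  {$c^k=z^k$, \ $\beta_{k+1}=\beta_k/t$\;}
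 \For{$i=1,\dots,P$}{
  $z_i^{k+1}\in\operatorname{arg\,min}\,(F_i+Q_i^k)$\;}
}
\end{algorithm}

Let $L_i^k$ be a Lipschitz constant of $\nabla_iH$ as a function of block
$i$, the other blocks being those of $u^{k,i}$. Throughout, the step
parameters satisfy, for some fixed $\rho>0$,
\begin{equation}\label{eq:tau}
\begin{gathered}
\tau_i^k\ge L_i^k+2\rho,\\
\{\tau_i^k\}\text{ is bounded if }\{u^{k,i}\}\text{ is bounded}.
\end{gathered}
\end{equation}
The general analysis in \cite{ym} relies on such bounds to make its
constants independent of $k$. For $\ell_0$-MLSR, the rule of \cite{ym} is
$\tau_i^k=\gamma L_i^k$ with $\gamma>1$ and
\[
L_i^k=\sqrt2\sum_{j=1}^n\big(\|\nabla_if_j(u^{k,i})\|+1\big)^2+\lambda_i,
\qquad\lambda_P=0 .
\]
This is a valid Lipschitz constant: $f_j$ is affine in each block, so the
block Hessian of $H$ has norm at most
$\frac14\sum_j\|\nabla_if_j\|^2+\lambda_i$. It is also continuous in
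$u^{k,i}$ and at least $\sqrt2\,n$. Thus \eqref{eq:tau} holds with
$\rho=(\gamma-1)n/\sqrt2$.

Write $\beta=\beta_{\max}$. Since $\|z^{k+1}-z^k\|\le m_k+e_k$, the choice
of $c^k$ gives
\begin{equation}\label{eq:mom}
J(c^k)\le J(z^k),\qquad m_{k+1}\le\beta(m_k+e_k).
\end{equation}

\begin{remark}
(i) We use nothing about the momentum except \eqref{eq:mom}. Any rule with
$\beta_k\in[0,\beta_{\max}]$ is therefore covered, adaptive or not.

(ii) Algorithm~\ref{alg} is the iteration analyzed in the appendix of
\cite{ym}. The pseudocode there overwrites $z^k$ by $c^k$. Read literally,
it next extrapolates along $z^{k+1}-c^k$. Then $m_{k+1}\le\beta e_k$, so
that version is covered too.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
In this section Assumption~\ref{ass} and \eqref{eq:tau} hold, and $z^k,c^k$
are generated by Algorithm~\ref{alg}. The argument has the following
outline.

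\begin{property}\label{outline}
(i) No point within a fixed fraction of $e_k$ from $c^k$ has a value as low
as $J(z^{k+1})$, unless $e_k=0$.

(ii) Under the K\L{} property, a ball that misses a sublevel set has radius
at most a constant times a difference of values of $\phi$.

(iii) These differences telescope, so the iterates have finite length.
\end{property}

\subsection{Comparison inequality for one sweep}
We begin with Property~\ref{outline} (i).

\begin{lemma}\label{lem:sweep}
The sequences $z^k$ and $c^k$ are bounded, and there is $M>0$ such that,
for all $k\ge1$ and all $x\in\R^d$,
\begin{equation}\label{eq:key}
\begin{split}
J(z^{k+1})&+\rho e_k^2\\
&\le J(x)+M\|x-c^k\|\big(\|x-c^k\|+e_k\big).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sweep}.
\end{proof}

We shall use \eqref{eq:key} in three ways. At $x=c^k$ it gives descent. For
fixed $x$ and $k\to\infty$ it shows that a cluster point is critical and
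identifies its value. For $x$ near $c^k$ it gives
Property~\ref{outline} (i).

\subsection{Distance to a sublevel set}
Property~\ref{outline} (ii) concerns the function alone. It is a local form
of the error bound in \cite{ac,bdlm} and of the decrease principle in
\cite{clsw}. Giving up the sharp constant allows a very short proof.

\begin{lemma}\label{lem:ball}
Let $J(\bar z)=0$, and let $U,\eta,\phi$ be as in Definition~\ref{def:kl}.
Suppose that $R>0$, $B(c,R)\subseteq U$, $J(c)<\eta$, and $J>r\ge0$ on
$B(c,R)$. Then
\[
R\le3\big(\phi(J(c))-\phi(r)\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ball}.
\end{proof}

\subsection{Global convergence under the K\L{} property}
Property~\ref{outline} (iii) is the main theorem. It contains
\cite[Theorems 4 and 5]{ym}.

\begin{theorem}\label{thm:main}
We have $\sum_k\|z^{k+1}-z^k\|<\infty$. The sequences $z^k$ and $c^k$
converge to the same point $\bar z$, the values $J(z^k)$ decrease to
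$J(\bar z)$, and $0\in\hat\partial J(\bar z)$. In particular, $\bar z$ is a
critical point of $J$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The rates in \cite{ym} are expressed through a constant $\rho_b>0$ such that
\begin{equation}\label{eq:rhob}
\dist\big(0,\partial J(z^{k+1})\big)\le\rho_be_k\quad\text{for all }k.
\end{equation}

\begin{theorem}[Convergence rate]\label{thm:rate}
Inequality \eqref{eq:rhob} holds with $\rho_b=2M$. Let $\rho_b$ be any
constant for which it holds. Suppose that $\phi(s)=\frac C\theta s^\theta$
at $\bar z$, with $C>0$ and $\theta\in(0,1]$, and put
$A=C^2\rho_b^2/\rho$. Then there is $N$ such that, for all $k>N$:

(i) if $\theta=1$, then $r_k=0$ and $z^k$ is critical;

(ii) if $\theta\in[\frac12,1)$, then
$r_k\le\big(\frac A{1+A}\big)^{k-N}r_N$;

(iii) if $\theta\in(0,\frac12)$, then
\[
r_k\le\Big(\frac{2A}{(1-2\theta)(k-N)}\Big)^{\frac1{1-2\theta}} .
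\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
(i) The statement of \cite[Theorem 6]{ym} has misprints in the factor of
$\phi$, the constant $d_1$, the exponent of the linear rate and the ranges
of $k$. We follow \cite[Theorem 2]{li}, from which it is taken. In that
notation $d_1=\rho_b^2/\rho$, $A=d_1C^2$ and $d_2\le1/(2d_1C)$, so the
bounds above are at least as strong.

(ii) As in \cite{li}, finite termination refers to the values. Momentum may
keep moving the iterates among critical points. For example, take $H=0$,
$F_1(x)=\max(|x|-1,0)$, $\tau_1^k=1$, $\beta_k=\frac12$ and
$z^0=z^1=\frac32$. Then $\theta=1$ and $z^k=\frac12+2^{1-k}$ for $k\ge1$.
\end{remark}

\section{Comparison with existing proofs}
Table~\ref{tab:compare} lists the ingredients of three established proofs
of convergence of the iterates, and of ours. The three earlier theorems do
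not include momentum. To reach Theorem~\ref{thm:main} from them, one must
also adapt the recursion to the two sequences $z^k$ and $c^k$, as in
\cite{ym}. For the abstract theorems of \cite{abs,lt}, one must verify the
hypotheses for a sweep as well.

\begin{table}[!ht]
\renewcommand\arraystretch{1.25}
\setlength{\tabcolsep}{4pt}
\centering
\caption{Ingredients of the convergence proofs}\label{tab:compare}
\begin{tabular}{p{4.7cm}cccc}
\toprule
 & \cite{bst} & \cite{abs} & \cite{lt} & Here\\ \midrule
Decrease inequality & yes & yes & yes & \eqref{eq:key}\\
Subgradient or slope bound at iterates & yes & yes & yes & no\\
Separate continuity estimate or hypothesis & yes & yes & yes & no\\
K\L{} inequality made uniform on the cluster set & yes & no & yes & no\\
Concavity of $\phi$ & yes & yes & yes & no\\
Quadratic recursion between two steps & yes & yes & yes & no\\
Minimization over a ball (Lemma~\ref{lem:ball}) & no & no & no & yes\\
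\bottomrule
\end{tabular}
\end{table}

The saving comes from applying the K\L{} inequality at an auxiliary point
near $c^k$. The length of a sweep is then bounded by the drop in $\phi$
during that same sweep. The cost is the free point $x$ in \eqref{eq:key}
and the one paragraph that proves Lemma~\ref{lem:ball}. A subgradient at an
iterate appears only in the proof of the rates.

Besides the sublevel set argument of \cite{bdlm}, several ideas here have
earlier sources. For one block, inequalities like \eqref{eq:key} are
familiar from the forward--backward envelope \cite{tsp}. Combining a model
error with a variational principle at a nearby point is the method of
\cite{dil}. Pauwels \cite{pauwels} obtains Fr\'echet stationarity of
projected gradient limits with a global quadratic estimate like
\eqref{eq:limit}. Trapping the sequence near one cluster point goes back to
\L{}ojasiewicz and is used in \cite{ama,abs}, and bounding a step by the
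drop of a potential follows the presentation in \cite{lt}. What we add is
that a whole Gauss--Seidel sweep obeys \eqref{eq:key}, and that this
inequality and \eqref{eq:mom} suffice for convergence.

\section{Conclusion}
A sweep of APALM$^+$ is, up to a constant factor, a shortest move to the
sublevel set it reaches. This fact, the decrease of the objective, and the
criticality of cluster points all follow from one inequality. Together with
the K\L{} property, that inequality proves global convergence for
$\ell_0$-MLSR and for the general class of objectives considered by Yang
and Min.

\appendices
\section{Proofs for the Convergence Analysis}

\subsection{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}
\begin{proof}
Fix $k$, write $z=z^{k+1}$, and drop the index $k$ from the other symbols.
Define the smooth function
\[
D(x)=H(c)-H(x)+\sum_{i=1}^PQ_i(x_i),
\]
where the $Q_i$ are the quadratics used in this sweep. Then $D(c)=0$. The
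function $J+D=H(c)+\sum_i(F_i+Q_i)$ is separable, so $z$ is a global
minimizer of it.

Put $u^{P+1}=z$, and recall that $u^1=c$. By
Proposition~\ref{prop:descent} in block $i$ and \eqref{eq:tau},
\[
H(u^{i+1})-H(u^i)\le Q_i(z_i)-\rho\|z_i-c_i\|^2 .
\]
Summing over $i$ gives $D(z)\ge\rho e^2$. Hence
\begin{equation}\label{eq:D}
J(z)+\rho e^2\le J(x)+D(x)\quad\text{for all }x .
\end{equation}
Taking $x=c$ and using \eqref{eq:mom}, we get
\begin{equation}\label{eq:dec}
J(z^{k+1})+\rho e_k^2\le J(c^k)\le J(z^k).
\end{equation}
Thus all $z^k$ and $c^k$ lie in the bounded set $\{J\le J(z^1)\}$.

It remains to bound $D$. Choose a cube $\Omega=[-T,T]^d$ containing this
set. It contains every $u^{k,i}$, so $\bar\tau=\sup_{k,i}\tau_i^k$ is
finite. Let $\nabla H$ be $L$-Lipschitz on $\Omega$. We have
\[
\nabla_iD(x)=\nabla_iH(u^i)-\nabla_iH(x)+\tau_i(x_i-c_i)
\]
and $\|u^i-c\|\le e$. With $M=\sqrt P\,(L+\bar\tau)$, it follows that
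\begin{equation}\label{eq:gradD}
\|\nabla D(x)\|\le M(\|x-c\|+e)\quad\text{for }x\in\Omega .
\end{equation}
For $x\in\Omega$, integration along the segment from $c$ to $x$ gives
$D(x)\le M\|x-c\|(\|x-c\|+e)$, and \eqref{eq:D} yields \eqref{eq:key}. For
$x\notin\Omega$ we have $J(x)>J(c)$, and \eqref{eq:key} follows from
\eqref{eq:dec}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}
\begin{proof}
Let $q(x)=\|x-c\|^2/(3R)$. The lower semicontinuous function
$\phi\circ J+q$ attains its minimum $\mu$ over $B(c,R)$ at some point $a$.
Since $\mu\le\phi(J(c))$, we have $0<J(a)\le J(c)<\eta$. Suppose that $a$
is interior to the ball. Then $J\ge\phi^{-1}(\mu-q)$ near $a$, with
equality at $a$. By Proposition~\ref{prop:fermat},
$v=-\nabla q(a)/\phi'(J(a))$ belongs to $\hat\partial J(a)$. But
\[
\phi'(J(a))\|v\|=\|\nabla q(a)\|\le\tfrac23 ,
\]
contrary to \eqref{eq:kl}. So $\|a-c\|=R$, and
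$\phi(r)+R/3\le\mu\le\phi(J(c))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{A cluster point.}
By \eqref{eq:dec}, the values $J(z^k)$ decrease to a finite limit $J^*$,
and $e_k\to0$. The sequence $m_k$ is bounded and, by \eqref{eq:mom},
$\limsup m_k\le\beta\limsup m_k$. Hence $m_k\to0$. Take a subsequence along
which $z^k$, and so also $c^k$, converges to a point $\bar z$. Lower
semicontinuity and the limit of \eqref{eq:key} along this subsequence give
\begin{equation}\label{eq:limit}
J(\bar z)\le J^*\le J(x)+M\|x-\bar z\|^2\quad\text{for all }x .
\end{equation}
Setting $x=\bar z$ shows that $J(\bar z)=J^*$.
Proposition~\ref{prop:fermat} then gives $0\in\hat\partial J(\bar z)$.

\emph{One sweep.}
Subtract a constant so that $J^*=0$ and $r_k=J(z^k)$. Let $U,\eta,\phi$ be
the K\L{} data at $\bar z$. Choose $\varepsilon>0$ with
$B(\bar z,2\varepsilon)\subseteq U$, and $\kappa\in(0,1]$ with
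$2M\kappa<\rho$. From now on, $k$ is so large that $r_k<\eta$ and
$e_k\le\varepsilon$. We claim that if $\|c^k-\bar z\|\le\varepsilon$, then
\begin{equation}\label{eq:step}
e_k\le\frac3\kappa\big(\phi(r_k)-\phi(r_{k+1})\big).
\end{equation}
This is clear if $e_k=0$. Otherwise, on the ball
$B(c^k,\kappa e_k)\subseteq U$, the last term of \eqref{eq:key} is at most
$2M\kappa e_k^2<\rho e_k^2$. So $J>r_{k+1}\ge0$ on this ball. Since
$J(c^k)\le r_k<\eta$, Lemma~\ref{lem:ball} gives \eqref{eq:step}.

\emph{Telescoping.}
Put
\[
E_k=\frac{m_k+\frac3\kappa\phi(r_k)}{1-\beta},\qquad
V_k=\|z^k-\bar z\|+E_k .
\]
Suppose that $V_k\le\varepsilon$. As $E_k\ge m_k$, we have
$\|c^k-\bar z\|\le\varepsilon$. Then \eqref{eq:mom} and \eqref{eq:step}
give
\begin{equation}\label{eq:tele}
\begin{split}
\|z^{k+1}-z^k\|\le m_k+e_k&\le\frac{m_k-m_{k+1}+e_k}{1-\beta}\\
&\le E_k-E_{k+1},
\end{split}
\end{equation}
and therefore $V_{k+1}\le V_k\le\varepsilon$. Since $E_k\to0$ and $\bar z$
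is a cluster point, $V_k\le\varepsilon$ does hold for some large $k$. By
induction, \eqref{eq:tele} holds from that index on. Summing it gives
$\sum_k\|z^{k+1}-z^k\|<\infty$. So $z^k$ converges, necessarily to
$\bar z$, and $c^k\to\bar z$ because $m_k\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\begin{proof}
Since $z^{k+1}$ minimizes $J+D$, Proposition~\ref{prop:fermat} gives
$-\nabla D(z^{k+1})\in\hat\partial J(z^{k+1})$. By \eqref{eq:gradD}, this
vector has norm at most $2Me_k$, which proves \eqref{eq:rhob} with
$\rho_b=2M$.

If some $r_k$ is zero, then $r_j=e_j=0$ for all $j\ge k$ by \eqref{eq:dec}.
The subgradients just found then vanish, and all the claims hold. So assume
that $r_k>0$ for all $k$. By Theorem~\ref{thm:main}, inequality
\eqref{eq:kl} applies at $z^{k+1}$ for large $k$. With \eqref{eq:rhob} and
\eqref{eq:dec}, it gives
\begin{equation}\label{eq:rec}
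r_{k+1}^{2-2\theta}\le C^2\rho_b^2e_k^2\le A(r_k-r_{k+1}).
\end{equation}

(i) For $\theta=1$, this contradicts $r_k\to0$.

(ii) For $\theta\ge\frac12$ and $r_{k+1}\le1$, the left side is at least
$r_{k+1}$. Hence $r_{k+1}\le\frac A{1+A}r_k$ for large $k$.

(iii) Let $\alpha=1-2\theta$ and $s=r_{k+1}^\alpha$. Then \eqref{eq:rec}
gives $r_k\ge r_{k+1}(1+s/A)$, so
\[
r_{k+1}^{-\alpha}-r_k^{-\alpha}\ge\frac{1-(1+s/A)^{-\alpha}}s .
\]
As $k\to\infty$ we have $s\to0$, and the right side tends to $\alpha/A$. It
is thus at least $\alpha/(2A)$ from some index $N$ on. Summing gives
$r_k^{-\alpha}\ge\alpha(k-N)/(2A)$.
\end{proof}

\end{document}
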